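\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hB}{h_{\mathrm{B}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The information rate of an ideal Bose gas in a random medium,\\
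and a failure of Lempel--Ziv coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We treat the ideal lattice Bose gas in a bounded IID potential, with chemical
potential strictly below the spectrum, as a source whose digits are the
occupation numbers of the plane waves. When the limiting mean occupation
numbers are at most $\sqrt2-1$, we find the information rate exactly, in every
dimension, and locate a phase transition. The rate equals the Boltzmann entropy
of the momentum distribution if no linear statistic of the digits has, in the
limit, more than twice the variance it would have for independent digits.
Otherwise the rate is strictly smaller, and this half of the result holds at
every density. The Lempel--Ziv algorithm always compresses to the Boltzmann
entropy, so beyond the transition it is not optimal. We deduce that it also
fails for a translation-invariant Bose gas with an on-site interaction and no
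hopping.
\end{abstract}

\section{Introduction and basic facts}

The entropy of a random string measures the least average length of a
description of it. For a stationary ergodic source on a finite alphabet, the
parsing algorithm of Ziv and Lempel \cite{ziv} attains this length
asymptotically without being told the law of the source. Compression algorithms
are therefore used to estimate entropies in statistical mechanics, both
classical \cite{avinery} and quantum \cite{chen}. However, a string obtained by
measuring a quantum gas need not come from a stationary process, and then this
practice needs a proof.

Johnson and Suhov \cite{js1} gave one for the ideal Bose and Fermi gases in a
periodic box, and treated canonical ensembles in \cite{js2}. Their digits are
the occupation numbers $K_p$ of the plane waves with momenta $p$. For bosons in
the grand canonical ensemble these are independent geometric variables, with
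means $\lambda(p)$ say. On a lattice the information rate is then
\begin{equation}\label{eq:boltz}
\hB=\int g(\lambda(p))\,dp,\qquad
g(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda ,
\end{equation}
which we call the Boltzmann entropy. In their setting it equals the von Neumann
entropy per site, and the Lempel--Ziv algorithm attains it. They expected many
of their results to extend to systems with interaction.

The occupation numbers of plane waves can be measured in any state, and they
are what an idealised time-of-flight experiment records. So one may ask what
the information rate of these digits is when the particles are scattered, and
whether the algorithm still finds it. We study these questions for bosons
scattered by a random potential.

At first sight nothing changes. On $N$ sites, the correlation between two
different digits tends to zero, and any $O(\log N)$ digits are asymptotically
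independent. Nevertheless the information rate can fall below $\hB$. The
deciding quantity is the number $\kappa$ given by
\begin{equation}\label{eq:kappavar}
1+\kappa=\sup_{\phi}\ \lim_{N\to\infty}
\frac{\var\big(\sum_p\phi(p)K_p\big)}{\sum_p\phi(p)^2\var K_p},
\end{equation}
where $\phi\ne0$ runs over real continuous functions of momentum. If
$\lambda(p)\le\sqrt2-1$ for all $p$, we give an exact formula for the rate, and
show that it equals $\hB$ if and only if $\kappa\le1$ (Theorem \ref{thm:main}).
At any density, $\kappa>1$ forces the rate below $\hB$ (Theorem
\ref{thm:deficit}). The Lempel--Ziv algorithm gives $\hB$ in all cases (Theorem
\ref{thm:lz}). The transition occurs even in one dimension, at parameters where
the pressure is analytic.

The mechanism is phase retrieval. The $K_p$ are Poisson counts whose intensities
are the squared moduli of the Fourier coefficients of a Gaussian field. When the
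medium concentrates this field strongly enough, the counts carry information
about the relative phases of the coefficients, and through the phases about each
other. Entropy deficits are also known after quantum quenches
\cite{santos,collura}; the one computed in \cite{collura} is attributed there to
correlations between pairs of opposite momenta. Here no small set of digits
shows the deficit.

Formulae of the type we obtain were predicted by the replica method for
rotationally invariant random matrices, by Kabashima \cite{kabashima} and, for
phase retrieval, by Maillard et al \cite{maillard}. They are proved for IID
matrices in \cite{barbier}, and for some related ensembles in \cite{maillard}.
Sharp thresholds for phase retrieval are proved for Gaussian matrices in
\cite{mondelli}, and for Haar matrices with vanishing noise in \cite{dmm}.
These proofs rely on a matrix with of order $N^2$ random parameters. Our matrix
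is the discrete Fourier transform, and we know of no earlier proof of such a
formula, or of a sharp information-theoretic threshold, for phase retrieval in
that case.

Our proof borrows two ideas. One is to pin down an entropy by integrating the
error of an explicit estimator along two paths, as in \cite{measson} and
\cite{deshpande}. The other is the estimator itself, which is a version of
vector approximate message passing \cite{ma,rangan}. Its behaviour is known to
be universal over large classes of structured matrices \cite{dls,wang}. We need
complex, momentum-dependent coefficients, and give a short independent analysis.
It combines Stein's method in the form of \cite{chatterjee} with a property
close to freeness over the diagonal \cite{au}.

Sections \ref{sec:prelim} and \ref{sec:main} contain the definitions and
results, and reduce Theorems \ref{thm:main} and \ref{thm:deficit} to three
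lemmas. Sections \ref{sec:low}--\ref{sec:est} contain the proofs. Section
\ref{sec:lz} deals with parsing, and Section \ref{sec:int} with an interacting
ensemble.

The bound $\sqrt2-1$ enters through one inequality for a single mode, Lemma
\ref{lem:mode}(b). We do not know whether $\kappa\le1$ gives the rate $\hB$ at
every density. We prove nothing about the condensed phase or the Bose--Hubbard
model.

\section{Preliminary results}\label{sec:prelim}

Fix $d\ge1$, $\tau\ge0$ and $\beta,\mu>0$. Let $V_x$, $x\in\Z^d$, be bounded
non-negative IID variables. On the box of side $L$, with $N=L^d$ sites and
periodic boundary conditions, the one-particle Hamiltonian is
$H_1=-\tau\Delta+V$. With the sign convention of \cite{js1}, the grand canonical
Bose ensemble $\rho$ has one-particle density matrix
$$C=\big(e^{\beta(H_1+\mu)}-1\big)^{-1},\qquad 0<c_-\le C\le c_+ ,$$
where $c_\pm$ do not depend on $L$ or on the realisation of $V$.

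All matrices are written in the basis of plane waves $N^{-1/2}e^{ipx}$, where
$p$ runs over the $N$ lattice momenta in the torus $\T^d$. A function on $\T^d$
is identified with a diagonal matrix, and $\int$ denotes the average over
$\T^d$. We write $\bK=(K_p)$ for the result of measuring all occupation numbers
in this basis, and $H(\bK)$ for its Shannon entropy in nats. The potential is
fixed and known: unless we say otherwise, probabilities are conditional on it.
A standard complex Gaussian $G$ is circularly symmetric with $\ep|G|^2=1$.

The following representation is classical (see \cite{macchi}).

\begin{proposition}\label{prop:cox}
Let $Z=(Z_p)$ be a circularly symmetric complex Gaussian vector with covariance
$C$. Then $\bK$ has the law of an array which, given $Z$, consists of
independent Poisson variables with means $|Z_p|^2$. In particular $K_p$ is
geometric with mean $C_{pp}$, and
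$\cov(K_p,K_{p'})=|C_{pp'}|^2+C_{pp}\delta_{pp'}$.
\end{proposition}
\begin{proof}
For a diagonal matrix $0\le z\le1$, both laws give
$\ep\prod_pz_p^{K_p}=\det(1+(1-z)C)^{-1}$.
\end{proof}

Let $\cA$ be the $C^*$-algebra generated by the lattice shifts and the operators
of multiplication by $V_x$ and by $V_{-x}$. Its elements are families of
matrices indexed by $L$ and $V$, with the supremum norm. It contains $C$ and the
continuous functions on $\T^d$. Conjugating the entries of a matrix exchanges
$V_x$ with $V_{-x}$, so $\cA$ contains the entrywise real and imaginary parts of
its elements.

\begin{proposition}\label{prop:symbol}
Each $A\in\cA$ has a non-random continuous `symbol' $\hat A$ on $\T^d$ such
that, for almost every potential, and for all $A\in\cA$,
$$\max_{p,p'}|A_{pp'}-\hat A(p)\delta_{pp'}|\to0 .$$
Moreover, $\max_{p\ne p'}|C_{pp'}|\le N^{-1/3}$ for all large $L$.
\end{proposition}
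\begin{proof}
In this proof we average over $V$. A monomial in the generators is a shift times
multiplication by $F_x$, where $F_x$ is a fixed monomial in the values of $V$
near $x$ and near $-x$. The shift is a continuous function of $p$. The other
factor has entries $N^{-1}\sum_xF_xe^{i(p'-p)x}$, and $\ep F_x$ is the same for
all but $O(1)$ sites. Changing one $V_x$ changes an entry by $O(1/N)$. By the
bounded differences inequality and the Borel--Cantelli lemma, all entries are
eventually within $N^{-1/3}$ of their means. The first assertion follows by
taking linear combinations and norm limits.

The same argument gives the second assertion, since $\ep C$ is diagonal by
translation invariance. To check the differences, write
$C=\sum_{m\ge1}e^{-m\beta(H_1+\mu)}$. As $e^{-sH_1}$ is a contraction in the
supremum norm, Duhamel's formula bounds the derivative of $(e^{-sH_1})_{pp'}$ in
$V_x$ by $s/N$.
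\end{proof}

From now on we fix a potential for which these conclusions hold.

\begin{definition}
Put $\lambda=\hat C$, and define $\hB$ by (\ref{eq:boltz}). For continuous
$\phi$, let $T\phi$ be the symbol of $(C-\lambda)\phi(C-\lambda)$, and put
$$\kappa=\sup_{\phi}\frac{\int\phi\,T\phi}{\int\lambda(1+\lambda)\phi^2}.$$
For a continuous function $R\ge0$ on $\T^d$, put
$$\Sigma_R=(C^{-1}+R)^{-1},\qquad v_R=\hat\Sigma_R,\qquad
u_R=\frac1{v_R}-R-\frac1\lambda,\qquad
\Psi(R)=\lim_{L\to\infty}\frac1N\log\det(1+RC).$$
\end{definition}

By Proposition \ref{prop:cox} this $\kappa$ agrees with (\ref{eq:kappavar}), and
by subadditivity $\limsup H(\bK)/N\le\hB$. The limit $\Psi(R)$ is the integral of
the symbol of $\log(1+C^{1/2}RC^{1/2})$, and its derivative in direction $\phi$
is $\int\phi v_R$.

The operator $T$ is a limit of the symmetric non-negative kernels
$|C_{pp'}|^2I(p\ne p')$, whose row sums are at most $c_+^2$. So it is bounded on
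$L_2$ and on $L_\infty$, and for $\psi$ bounded away from $0$ and $\infty$,
\begin{equation}\label{eq:schur}
\int\phi\,T\phi\le\int(\phi^2/\psi)\,T\psi .
\end{equation}
The resolvent identity gives $\|v_R-v_{R'}\|_2\le c_+^2\|R-R'\|_2$. Thus $v_R$,
$u_R$ and $\Psi(R)$ extend to bounded measurable $R\ge0$, and are
$L_2$-continuous on uniformly bounded sets. Relations between measurable
functions are meant almost everywhere.

\begin{proposition}\label{prop:cavity}
The map $R\mapsto u_R$ is non-decreasing, $u_{\gamma R}\le\gamma u_R$ for
$\gamma\ge1$, and
$$\frac{TR}{\lambda^2(1+c_+\|R\|_\infty)}\le u_R\le\frac{TR}{\lambda^2}.$$
\end{proposition}
\begin{proof}
It is enough to treat continuous $R>0$. The matrix $\Sigma_R$ is the conditional
covariance of $Z$ given $Z+R^{-1/2}G$. Given $Z_p$, the other coordinates of $Z$
have mean $zZ_p$ and a covariance $C'\le c_+$, where $z_{p'}=C_{p'p}/C_{pp}$.
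Adding the precisions of the prior, of the observation at $p$, and of the other
observations,
$$\frac1{(\Sigma_R)_{pp}}=\frac1{C_{pp}}+R(p)+
\big\langle z,(C'+R^{-1})^{-1}z\big\rangle .$$
The matrix $(C'+R^{-1})^{-1}$ increases with $R$, grows by a factor of at most
$\gamma$ when $R$ is multiplied by $\gamma$, and lies between
$R/(1+c_+\|R\|_\infty)$ and $R$. Now let $L\to\infty$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{definition}\label{def:mode}
The {\em single mode} with mean $\lambda$ and strength $u\ge0$ consists of
$Z=\sqrt\lambda\,G_0$, a Poisson variable $K$ with mean $|Z|^2$, and an
observation $Y=uZ+\sqrt u\,G$, where $G_0,G$ are standard complex Gaussians and
$G$ is independent of $(Z,K)$. Put
$$\sH(u)=H(K\mid Y),\qquad \sm(u)=\ep\big|Z-\ep(Z\mid K,Y)\big|^2,\qquad
r(u)=\frac1{\sm(u)}-\frac1\lambda-u .$$
Thus $\sH(0)=g(\lambda)$, and $\sH(u)$ decreases to $\sH(\infty)=H(K\mid Z)$.
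When the argument is a function on $\T^d$, we use the mean $\lambda(p)$ at the
point $p$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\max_p\lambda(p)\le\sqrt2-1$. Then the equation $R=r(u_R)$ has a
largest solution $R:\T^d\to[0,1]$, and for almost every potential
\begin{equation}\label{eq:main}
\lim_{L\to\infty}\frac{H(\bK)}N=h:=
\Psi(R)+\int\Big(\sH(u_R)+\log(1-Rv_R)\Big).
\end{equation}
Moreover, $h=\hB$ if and only if $\kappa\le1$.
\end{theorem}

The next two results need no bound on $\lambda$.

\begin{theorem}\label{thm:deficit}
If $\kappa>1$ then $\limsup_{L\to\infty}H(\bK)/N<\hB$ for almost every potential.
\end{theorem}

List the momenta in lexicographic order. The Lempel--Ziv parsing cuts the string
$\bK$ into words, each being the shortest that differs from all earlier words,
with a possible incomplete word at the end. Let $c(\bK)$ be the number of words.
The code names an earlier word for each new one, which takes
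$(1+o(1))\,c(\bK)\log c(\bK)$ nats.

\begin{theorem}\label{thm:lz}
For almost every potential, $c(\bK)\log N/N\to\hB$ in probability.
\end{theorem}

\begin{remark}\label{rem:example}
If $\tau=0$, then $C$ is multiplication by IID variables $c_x$. Averaging over
their law, $\lambda=\ep c_x$ and $\kappa=\var(c_x)/(\lambda(1+\lambda))$. The
function $R$ is constant, with $v_R=\ep[c_x/(1+Rc_x)]$ and
$\Psi(R)=\ep\log(1+Rc_x)$. For example, let $c_x=3$ with probability $0.1$ and
$c_x=0.01$ otherwise. Then $\lambda=0.309$ and $\kappa>1.9$. Increasing $\mu$
lowers $\lambda$ and sends $\kappa$ to $0$, so the transition occurs within the
range of Theorem \ref{thm:main}. Since $\lambda$ and $\kappa$ are continuous in
$\tau$, this remains true for small $\tau>0$.
\end{remark}

To prove Theorems \ref{thm:main} and \ref{thm:deficit} we introduce two
parameters. Let $S$ be a random set containing each momentum independently with
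probability $\alpha$. Let $Y^t=tZ+\sqrt t\,G$ be a noisy copy of the field in
Proposition \ref{prop:cox}. We call $(S,\bK_S,Y^t)$ the {\em data}, and put
$$\Phi_L(\alpha,t)=\frac1NH(\bK_S\mid Y^t,S).$$
Then $\Phi_L(0,t)=0$ and $\Phi_L(1,0)=H(\bK)/N$. By \cite{guo}, for any
square-integrable complex vector $Z$, the derivative of the mutual information
$I(Z;Y^t)$ in $t$ is $\ep\|Z-\ep(Z\mid Y^t)\|^2$. Since
$I(\bK;Y^t)=I(Z;Y^t)-I(Z;Y^t\mid\bK)$, we obtain
\begin{align}
\partial_t\Phi_L(1,t)&=\frac1N\ep\|Z-\ep(Z\mid\bK,Y^t)\|^2-\frac1N\tr\Sigma_t
\ \in[-c_+,0],\label{eq:dt}\\
\partial_\alpha\Phi_L(\alpha,t)&=\frac1N\sum_p
H\big(K_p\mid\bK_{S\setminus\{p\}},Y^t,S\big)\ \in[0,g(c_+)].\label{eq:da}
\end{align}
The second line comes from differentiating the weights of the sets $S$. For the
single mode, the same argument as for (\ref{eq:dt}) gives
\begin{equation}\label{eq:hprime}
\sH'(u)=\sm(u)-1/U,\qquad\text{where } U=1/\lambda+u .
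\end{equation}
If $K$ is seen only with probability $\alpha$, then $\sm$ and $r$ are replaced by
\begin{equation}\label{eq:ralpha}
\sm_\alpha=\alpha\sm+\frac{1-\alpha}U,\qquad
r_\alpha=\frac1{\sm_\alpha}-U=\frac{\alpha}{1/r+(1-\alpha)/U}.
\end{equation}

The proof rests on three lemmas.

\begin{lemma}\label{lem:mode}
Put $q=\lambda/(1+\lambda)$.

(a) The function $r$ is non-decreasing, takes values in $[0,1]$, and is jointly
continuous in $(\lambda,u)$. Uniformly for $\lambda$ in compact subsets of
$(0,\infty)$, it is locally Lipschitz in $u$, and $r(u)/u\to q$ as $u\to0$.

(b) If $\lambda\le\sqrt2-1$, then $r(u)/u$ is strictly decreasing.
\end{lemma}

By part (a) and Proposition \ref{prop:cavity}, the map
$$\cF_{\alpha,t}(R)=t+r_\alpha(u_R+t)$$
is non-decreasing, with values between $t$ and $t+1$. Its iterates from $R=0$ are
continuous functions which increase to a fixed point $R_{\alpha,t}$. This fixed
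point is non-decreasing in $\alpha$ and $t$. We write $u_{\alpha,t}$ for the
corresponding $u_R$.

\begin{lemma}\label{lem:est}
For $t>0$ and $0\le\alpha<1$,
$$\limsup_{L\to\infty}\partial_t\Phi_L(1,t)\le\int\big(\sm(u_{1,t}+t)-v_t\big),
\qquad
\limsup_{L\to\infty}\partial_\alpha\Phi_L(\alpha,t)\le\int\sH(u_{\alpha,t}+t).$$
\end{lemma}

\begin{lemma}\label{lem:pot}
Suppose that $\max_p\lambda(p)\le\sqrt2-1$. Then the largest solution in Theorem
\ref{thm:main} exists. There is a locally Lipschitz function $\Phi$ on
$[0,1]\times(0,\infty)$ such that $\partial_t\Phi(1,t)$ and
$\partial_\alpha\Phi(\alpha,t)$ equal the two right-hand sides in Lemma
\ref{lem:est}, and
$$\Phi(0,t)=0,\qquad\lim_{t\to\infty}\Phi(1,t)=\int\sH(\infty),\qquad
\lim_{t\to0}\Phi(1,t)=h .$$
\end{lemma}

\section{Proof of lower bound}\label{sec:low}

Assume that $\max\lambda\le\sqrt2-1$. For every $t'$,
$$\Phi_L(1,t')\ge H(\bK\mid Z)/N\to\int\sH(\infty).$$
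For $0<t<t'$, integrate the first inequality of Lemma \ref{lem:est} over
$[t,t']$. By (\ref{eq:dt}), Fatou's lemma and Lemma \ref{lem:pot},
$$\liminf_{L\to\infty}\frac{H(\bK)}N\ge\liminf_{L\to\infty}\Phi_L(1,t)
\ge\int\sH(\infty)-\Phi(1,t')+\Phi(1,t).$$
Letting $t'\to\infty$ and $t\to0$ gives $\liminf H(\bK)/N\ge h$.

Suppose next that the solution $R$ is not zero. Where $R>0$, Lemma
\ref{lem:mode} and Proposition \ref{prop:cavity} give
$$R=r(u_R)<qu_R\le\frac{TR}{\lambda(1+\lambda)}.$$
Hence $\int\lambda(1+\lambda)R^2<\int R\,TR$, and $\kappa>1$. So $\kappa\le1$
implies that $R=0$ and $h=\hB$.

\section{Proof of upper bounds}\label{sec:upp}

Integrate the second inequality of Lemma \ref{lem:est} over $\alpha$. By
(\ref{eq:dt}), (\ref{eq:da}) and Fatou's lemma, at any density,
\begin{equation}\label{eq:upper}
\limsup_{L\to\infty}\frac{H(\bK)}N\le c_+t+
\int_0^1\Big(\int\sH(u_{\alpha,t}+t)\Big)d\alpha .
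\end{equation}
If $\max\lambda\le\sqrt2-1$, the double integral is $\Phi(1,t)$, and letting
$t\to0$ proves (\ref{eq:main}). The rest of Theorem \ref{thm:main} follows from
Theorem \ref{thm:deficit}.

\begin{proof}[Proof of Theorem \ref{thm:deficit}]
Let $u_\alpha$ be the decreasing limit of $u_{\alpha,t}$ as $t\to0$. By
(\ref{eq:hprime}) and Lemma \ref{lem:mode}(a), $\sH(u)<g(\lambda)$ for $u>0$. In
view of (\ref{eq:upper}), it is enough to show that $u_\alpha\ne0$ when
$\alpha\kappa>1$.

Suppose that $u_\alpha=0$. Then $R_{\alpha,t}\to0$ almost everywhere as $t\to0$.
For $\epsilon>0$ put $\psi=\min(R_{\alpha,t},\epsilon)$ and
$E_t=\{R_{\alpha,t}<\epsilon\}$. Proposition \ref{prop:cavity} gives
$u_\psi=O(\epsilon)$ uniformly. By the same proposition, Lemma
\ref{lem:mode}(a) and (\ref{eq:ralpha}), on $E_t$ we have
$$\psi=R_{\alpha,t}\ge r_\alpha(u_\psi)\ge
(1-\epsilon')\,\frac{\alpha\,T\psi}{\lambda(1+\lambda)},$$
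where $\epsilon'\to0$ with $\epsilon$, uniformly in $t$. Now (\ref{eq:schur})
shows that, for bounded $\phi$ supported on $E_t$,
$$(1-\epsilon')\,\alpha\int\phi\,T\phi\le\int\lambda(1+\lambda)\phi^2 .$$
As $t\to0$ the measure of $E_t$ tends to $1$, so this holds for all bounded
$\phi$. Letting $\epsilon\to0$ gives $\alpha\kappa\le1$.
\end{proof}

\section{A single mode}\label{sec:mode}

\begin{proof}[Proof of Lemma \ref{lem:mode}]
Put
$$s=qu,\qquad w=\frac s{1+s},\qquad\theta=\frac1{1+U}=\frac q{1+s},\qquad
y=\theta|Y|^2 .$$
Given $K=n$ and $Y$, the density of $Z$ is proportional to
$|z|^{2n}\exp(2\,\mathrm{Re}\,\bar zY-|z|^2/\theta)$. Its integral is a constant
times $n!\,\theta^{n+1}e^y\ell(y)$, where
$$\ell(y)=\sum_{j=0}^n\binom nj\frac{y^j}{j!}$$
is the Laguerre polynomial evaluated at $-y$. It has $n$ negative zeros $-y_i$,
and satisfies $y\ell''+(1+y)\ell'=n\ell$. Write
$$a=\frac{\ell'}{\ell}=\sum_i\frac1{y+y_i},\qquad
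b=-a'=\sum_i\frac1{(y+y_i)^2},\qquad X=ya(1+a).$$
The differential equation reads
\begin{equation}\label{eq:riccati}
n=X+(a-yb),
\end{equation}
and $a-yb\ge0$. Differentiating the logarithm of the integral in $Y$ gives
\begin{equation}\label{eq:post}
\ep(Z\mid K=n,Y)=\theta Y(1+a),\qquad\var(Z\mid K=n,Y)=\theta(1+a-yb).
\end{equation}
We also have $\pr(K=n\mid Y)=U\theta^{n+1}e^{y-|Y|^2/U}\ell(y)$. Since
$ya^2\le n$ and $\ell\ge1$, it follows, for $U$ in a compact subset of
$(0,\infty)$, that
\begin{equation}\label{eq:growth}
|\ep(Z\mid K=n,Y)|^2-\log\pr(K=n\mid Y)\le\mathrm{const}\,(1+n+|Y|^2).
\end{equation}

Put $\delta=\ep X\le\lambda$. By (\ref{eq:riccati}) and (\ref{eq:post}),
$\sm=\theta(1+\lambda-\delta)\ge\theta$. Hence $r\le1$, and rearranging gives
\begin{equation}\label{eq:ratio}
\frac{r(u)}{qu}=\frac1\lambda\Big(\frac{(1+\lambda)w}{\delta}-w\Big)^{-1}-1 .
\end{equation}
Given $K=n$, the variable $y$ has density $e^{-y/s}\ell(y)/(s(1+s)^n)$.
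Expanding $\ell$ and $\ell'$ in powers of $y$, we find
\begin{equation}\label{eq:mix}
\ep(y\mid K=n)=s(1+nw),\qquad
\ep\big(ya\,\phi(y)\mid K=n\big)=nw\,\ep\,\phi(s\Gamma)
\end{equation}
for any function $\phi\ge0$. Here $\Gamma$ is a sum of $j+2$ independent standard
exponentials, and $j$ is binomial with parameters $n-1$ and $w$. In particular
$\delta_n=\ep(X\mid K=n)$ satisfies
\begin{equation}\label{eq:deltan}
\delta_n/w=n+n\,\ep\,a(s\Gamma).
\end{equation}

(a) Since $a\le a(0)=n$, dominated convergence gives
$\delta/w\to\ep(K+K^2)=2\lambda(1+\lambda)$ as $u\to0$, locally uniformly in
$\lambda$. So $r(u)/u\to q$ by (\ref{eq:ratio}). These formulae also give joint
continuity. By \cite{payaro}, $\sm'=-2\,\ep\tr\Xi^2$, where $\Xi$ is the real
$2\times2$ conditional covariance matrix of $Z$. Thus
$-2\,\ep|Z|^4\le\sm'\le-\sm^2$, so $r$ is locally Lipschitz and non-decreasing.
Also $r(0)=0$.

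(b) Let a dot denote the derivative in $w$. By (\ref{eq:ratio}) we must show that
\begin{equation}\label{eq:goal}
(1+\lambda)(\delta-w\dot\delta)>\delta^2\qquad\text{for } s>0 .
\end{equation}
In (\ref{eq:deltan}), $a$ is decreasing and $\Gamma$ increases stochastically
with $s$. Keeping only the derivative of the explicit factor $s$, and using
(\ref{eq:mix}),
\begin{equation}\label{eq:concave}
\delta_n-w\dot\delta_n=-s^2\frac{d}{ds}\Big(\frac{\delta_n}w\Big)
\ge s^2n\,\ep\big(\Gamma b(s\Gamma)\big)=(1+s)\,\ep(y^2ab\mid K=n).
\end{equation}
Put $D=2(n+1)+y(1+a)$. Equation (\ref{eq:riccati}) and its derivative in $y$ give
$$D=(1+a)(2+y+2ya)-2yb,\qquad yb'=a(1+a)-b(2+y+2ya).$$
Therefore
$$bD-a(1+a)^2=y\big(-(1+a)b'-2b^2\big)\ge0,$$
because $-b'=2\sum_i(y+y_i)^{-3}$ and so $-ab'\ge2b^2$ by Cauchy--Schwarz. This
shows that $y^2ab\ge X^2/D$.

By (\ref{eq:mix}), $\ep(D\mid K=n)=(n+1)(2+s)$. Moreover $X=0$ when $K=0$, and
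$\ep[(K+1)I(K\ge1)]=1+\lambda-(1+\lambda)^{-1}$. Averaging (\ref{eq:concave})
over $n$ and applying Cauchy--Schwarz on the event $K\ge1$, we obtain
$$(1+\lambda)(\delta-w\dot\delta)\ge
\frac{1+s}{2+s}\cdot\frac{\delta^2}{1-(1+\lambda)^{-2}}.$$
This proves (\ref{eq:goal}) when $(1+\lambda)^2\le2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
By Lemma \ref{lem:mode}(b) and (\ref{eq:ralpha}),
$r_\alpha(\gamma u)\le\gamma r_\alpha(u)$ for $\gamma\ge1$. Suppose that
$R\le\gamma R'$. Since $r_\alpha\le1$, Proposition \ref{prop:cavity} gives
$$\cF_{\alpha,t}(R)\le t+\gamma r_\alpha(u_{R'}+t)\le
\Big(1+\frac{\gamma-1}{1+t}\Big)\cF_{\alpha,t}(R').$$
So $\cF_{\alpha,t}$ is a strict contraction on bounded sets in the metric
$\|\log(R/R')\|_\infty$, locally uniformly in $t>0$. It is also locally Lipschitz
in $(\alpha,t)$. Hence $R_{\alpha,t}$ is its only fixed point, is continuous on
$\T^d$, and is locally Lipschitz in $(\alpha,t)$ in the supremum norm. The last
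two properties pass to $u_{\alpha,t}$.

Treating $R$ and $u$ as independent continuous functions, define
$$P(\alpha,t,R,u)=\Psi(R)-\Psi(t)+\int\Big(\alpha\sH(u+t)-
\log\frac{1/\lambda+u+R}{1/\lambda+u+t}\Big).$$
This is continuously differentiable. By (\ref{eq:hprime}), its gradients in $R$
and in $u$ are
$$v_R-\frac1{1/\lambda+u+R}\qquad\text{and}\qquad
\sm_\alpha(u+t)-\frac1{1/\lambda+u+R}.$$
Both vanish at $(R_{\alpha,t},u_{\alpha,t})$. So
$\Phi(\alpha,t)=P(\alpha,t,R_{\alpha,t},u_{\alpha,t})$ has derivatives
$\partial_\alpha P=\int\sH(u+t)$ and $\partial_tP=\int(\sm_\alpha(u+t)-v_t)$, as
required.

We have $R_{0,t}=t$, so $\Phi(0,t)=0$. Since $0\le R_{1,t}-t\le1$, both
$\Psi(R_{1,t})-\Psi(t)$ and the logarithm lie in $[0,1/t]$, which gives the limit
as $t\to\infty$. As $t\to0$, $R_{1,t}$ decreases to a solution $R$ of
$R=r(u_R)$. Any other solution lies below all iterates of $\cF_{1,t}$ started
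from $t+1$, hence below $R_{1,t}$, and hence below $R$. Finally
$\Phi(1,t)\to P(1,0,R,u_R)=h$.
\end{proof}

\section{Gaussian approximation}\label{sec:gauss}

In this section all vectors and matrices are real, are indexed by momenta, and
depend on $L$. Let $\xi^1,\xi^2,\ldots$ be independent standard Gaussian vectors
in $\R^N$. Each random object is a function of a fixed finite number of them,
together denoted by $\xi$. For an independent copy $\xi'$, put
$\xi_\sigma=\sigma\xi+\sqrt{1-\sigma^2}\,\xi'$. We use the standard Gaussian
relations
\begin{equation}\label{eq:gauss}
\ep|F-\ep F|^4\le\mathrm{const}\ \ep|\nabla F|^4,\qquad
\cov(F,F')=\int_0^1\ep\langle\nabla F(\xi),\nabla F'(\xi_\sigma)\rangle\,d\sigma .
\end{equation}

Call $J\in\cA$ {\em centred} if $\hat J=0$. Call a random diagonal matrix $D$
{\em centred} if its entries are bounded and the map $\xi\mapsto(D_p)\in\R^N$ is
Lipschitz, both uniformly in $L$, and $\sum_p|\ep D_p|=o(N)$. Write
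$\|X\|_4^4=\sum_{p,p'}\ep X_{pp'}^4$. A {\em chain} is a product
$J_1D_1\cdots J_mD_mA$, with $m\ge0$, $A\in\cA$, and all $J_i$ and $D_i$
centred. No independence between the $D_i$ is assumed.

\begin{lemma}\label{lem:free}
For centred $J_i$ and $D_i$:

(a) $\|J_0D_1J_1\cdots D_mJ_m\|_4^4=o(N)$ for $m\ge0$;

(b) $\|\ep(D_1J_1\cdots J_{m-1}D_m)\|_\HS^2=o(N)$ for $m\ge1$;

(c) if $W$ and $W'$ are chains, then $\sum_p\var\,(WW'^{\top})_{pp}=o(N)$.
\end{lemma}
\begin{proof}
Let $X$ be a product of the $D_i$ and of non-random matrices of bounded norm. For
each $i$ write $X=P_iD_iQ_i$. By the Lipschitz property,
$$|\nabla X_{pp'}|^2\le\mathrm{const}\sum_i\sum_e(P_i)_{pe}^2(Q_i)_{ep'}^2 .$$
By Cauchy--Schwarz, the square of the inner sum is at most
$\mathrm{const}\sum_e(P_i)_{pe}^4(Q_i)_{ep'}^2$, and the same holds with the
exponents exchanged. Summing over $p,p'$ and using (\ref{eq:gauss}),
\begin{equation}\label{eq:conc}
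\|X-\ep X\|_4^4\le\mathrm{const}\sum_i\min\big(\|P_i\|_4^4,\|Q_i\|_4^4\big).
\end{equation}
When this is $o(N)$, so is $\sum_p\var X_{pp}$.

We prove (a) and (b) by induction on $m$. For $m=0$, (a) holds because $J_0$ has
bounded norm and uniformly small entries. For (b), let $B$ be the transpose of
the mean in question. Put $X=J_1D_2\cdots J_{m-1}D_mB$, or $X=B$ if $m=1$. The
induction hypothesis applies to each $P_i$ in (\ref{eq:conc}), so
$$\|B\|_\HS^2=\sum_p\ep\big[(D_1)_pX_{pp}\big]
=\sum_p\ep(D_1)_p\,\ep X_{pp}+o(N)=o(N).$$
In (a), the mean is small by (b), and the fluctuation is small by
(\ref{eq:conc}) and the induction hypothesis. In (c), each diagonal factor has a
product of type (a) as its $P_i$ or as its $Q_i$.
\end{proof}

We now define a class of random vectors, called {\em fields}, by induction on
their depth. A field of depth $0$, or {\em linear field}, is a finite sum
$\sum_iA_i\xi^i$ with $A_i\in\cA$. Let $\bx=(x^1,\ldots,x^l)$ be fields of depth
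at most $j$, with the limiting covariance $\Gamma(p)$ provided by Lemma
\ref{lem:fields} below. Call $f:\T^d\times\R^l\to\R$ {\em admissible} if it is
continuous, has bounded continuous first and second derivatives in the variable
in $\R^l$, and if, for each $p$, both $f(p,\cdot)$ and its gradient have mean
zero under $N(0,\Gamma(p))$. We also write $f$ for the vector
$(f(p,\bx_p))_p$. A field of depth $j+1$ is a linear field plus a finite sum of
terms $Jf$, with $J$ centred and $f$ admissible.

Fields are Lipschitz functions of $\xi$, uniformly in $L$. They are closed under
linear combinations whose coefficients are continuous in $p$. A field evaluated
at $\xi_\sigma$ is a field of the same depth in $(\xi,\xi')$.

\begin{lemma}\label{lem:fields}
For any finite family $\bx$ of fields, $\sum_p|\ep\bx_p|^2=o(N)$. There is a
continuous matrix function $\Gamma$ such that, uniformly outside a set of $o(N)$
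momenta, the covariance and the law of $\bx_p$ approach those of
$N(0,\Gamma(p))$. The limiting covariance of $Jf$ with any linear field is zero.
That of $Jf$ with $J'f'$ is the symbol of $J\phi J'^{\top}$, where $\phi(p)$ is
the mean of $ff'$ under the limiting law of their arguments.
\end{lemma}
\begin{proof}
For depth $0$ use Proposition \ref{prop:symbol}. Assume the result up to depth
$j$. For admissible $f$ we then have $\|\ep f\|^2=o(N)$, which gives the
assertion about means. The partial derivatives of $f$ form centred diagonal
matrices. So, by the chain rule, the Jacobian in $\xi^i$ of a field of depth
$j+1$ is a finite sum of chains.

Let $x$ be such a field, and put
$\Theta_p=\int_0^1\langle\nabla x_p(\xi),\nabla x_p(\xi_\sigma)\rangle\,d\sigma$.
By (\ref{eq:gauss}), $\ep\Theta_p=\var x_p$, and
$\chi(\zeta)=\ep e^{i\zeta(x_p-\ep x_p)}$ satisfies
$\chi'(\zeta)=-\zeta\,\ep[e^{i\zeta(x_p-\ep x_p)}\Theta_p]$. Hence
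$$\big|\chi(\zeta)-e^{-\zeta^2\var x_p/2}\big|\le
\tfrac12\zeta^2\,\ep|\Theta_p-\ep\Theta_p| .$$
By Lemma \ref{lem:free}(c), the right-hand side tends to zero on average over
$p$. This applies to all linear combinations of fields, so it remains to find the
covariances.

The matrix $\cov(f,\xi^i)$ is the mean Jacobian of $f$. By Lemma
\ref{lem:free}(b), its Hilbert--Schmidt norm is $o(\sqrt N)$. This deals with
linear fields.

Next, $\cov(f,f')=\int_0^1M_\sigma\,d\sigma$, where
$M_\sigma=\ep[\nabla f(\xi)\nabla f'(\xi_\sigma)^\top]$. Fix $\sigma$. The matrix
inside the expectation is a sum of products of elements of $\cA$ and of diagonal
matrices $F(p,\bx_p)$. Here $F$ is bounded, continuous, and Lipschitz in its
second argument, and $\bx$ has depth at most $j$. Such diagonal matrices form an
algebra. By the induction hypothesis, each is the sum of a continuous function of
$p$ and a centred matrix. Similarly $A=\hat A+(A-\hat A)$ for $A\in\cA$.

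Split in this way every random diagonal factor, and every element of $\cA$ lying
between two of them. Choosing a non-centred part lowers the number of random
diagonal factors. So, on repeating, each product becomes an element of $\cA$ plus
finitely many terms $AD_1J_1\cdots J_{m-1}D_mA'$ with $m\ge1$ and centred $D_i$,
$J_i$. By Lemma \ref{lem:free}(b), $\|M_\sigma-A_\sigma\|_\HS=o(\sqrt N)$ for some
$A_\sigma\in\cA$.

Put $J_\sigma=A_\sigma-\hat A_\sigma$. Then
$$\|J_\sigma\|_\HS^2=\tr(M_\sigma J_\sigma^\top)+o(N)
=\sum_p\ep\big\langle\nabla f_p(\xi),\nabla(J_\sigma f')_p(\xi_\sigma)\big\rangle
+o(N).$$
The last sum consists of finitely many terms $\sum_p\ep[D_p(WW'^\top)_{pp}]$,
with $D$ centred and $W,W'$ chains. These are $o(N)$ by Lemma
\ref{lem:free}(c). So the off-diagonal part of $M_\sigma$, and hence that of
$\cov(f,f')$, has Hilbert--Schmidt norm $o(\sqrt N)$. The diagonal is identified
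by the induction hypothesis and the fourth moment bound in (\ref{eq:gauss}).
Thus $\|\cov(f,f')-\phi\|_\HS=o(\sqrt N)$, and Proposition \ref{prop:symbol}
completes the proof.
\end{proof}

Poisson counts are not smooth functions of $\xi$, so we pass to a closure. Let
$\cX$ be the set of limits of fields in the seminorm
$\limsup_L(\ep\|x\|^2/N)^{1/2}$. Take $p$ to be a uniformly random momentum. For
a finite family $\bx$ in $\cX$, the variables $|\bx_p|^2$ are then uniformly
integrable, and $(p,\bx_p)$ converges in law to the measure
$dp\,N(0,\Gamma(p))$. Here $\Gamma$ is the $L_1$ limit of the covariances of the
approximating fields.

\begin{lemma}\label{lem:closure}
Let $\bx$ be a finite family in $\cX$ whose covariance $\Gamma(p)$ is continuous
and invertible. Let $f(p,\bx)$ be a vector-valued function, continuous almost
everywhere, such that $|f(p,\bx_p)|^2$ is uniformly integrable. Suppose that under
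$N(0,\Gamma(p))$ it has mean zero, is uncorrelated with $\bx$, and has a
covariance $\phi(p)$ which is continuous in $p$. Then $Jf^i\in\cX$ for centred
$J$. The joint limiting law of such vectors and of linear fields is unchanged if
$f$ is replaced by new independent $N(0,\phi(p))$ variables.
\end{lemma}
\begin{proof}
Let $\bx^\epsilon$ be fields approaching $\bx$, with covariances
$\Gamma^\epsilon$. Replace them by
$\Gamma^{1/2}(\Gamma^\epsilon+\epsilon)^{-1/2}(\bx^\epsilon+\sqrt\epsilon\,\xi')$,
with $\xi'$ new. These fields still approach $\bx$, and have limiting covariance
exactly $\Gamma$. Approximate $f$, in $L_2$ of the limiting law, by a smooth
function of compact support. Subtract from it, for each $p$, its projection on
the affine functions of $\bx$. This does not increase the distance to $f$, and
the result $\tilde f$ is admissible by Gaussian integration by parts. By weak
convergence and uniform integrability, $f(p,\bx_p)$ is close to
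$\tilde f(p,\bx_p)$ in the seminorm. The latter is the limit of
$\tilde f(p,\bx_p^\epsilon)$ as $\epsilon\to0$. Now apply Lemma
\ref{lem:fields}.
\end{proof}

\section{Construction of the estimators}\label{sec:est}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Fix $t>0$ and $\alpha\in[0,1]$. We regard a complex vector as a pair of real
ones, so that $Z=C^{1/2}G_0$ and $Y^t=tZ+\sqrt t\,G$ are linear fields. Let
$\eta$ be a further pair of independent standard Gaussian vectors. By quantile
transformations, we realise $I(p\in S)$ and $K_p$ as functions of $|Z_p|$ and
$\eta_p$ which are continuous almost everywhere.

Say that $Y\in\cX$ {\em has strength} $u$ if $Y$ is a function of the data, and
the limiting law of $(Z_p,Y_p,\eta_p)$ is that of the pair $(Z,Y)$ in Definition
\ref{def:mode}, with parameters $\lambda(p)$ and $u(p)$, together with an
independent $\eta_p$. Clearly $Y^t$ has strength $t$, which is $u_R+t$ for $R=0$.

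Suppose that $Y$ has a continuous strength $u\ge t$. Put $U=1/\lambda+u$ and
$R=t+r_\alpha(u)$. We construct $Y'$ of strength $u_R+t$. Let $M_p$ be the
single-mode conditional mean of $Z$, evaluated at the available values. That is,
$M_p$ is given by (\ref{eq:post}) at $(K_p,Y_p)$ if $p\in S$, and by $Y_p/U$
otherwise. Define
$$B=\frac M{\sm_\alpha(u)}-Y+Y^t,\qquad J=v_R^{-1}\Sigma_R-1,\qquad Y'=JB+Y^t .$$
Then $J$ is centred, $Y'$ is a function of the data, and
$$B=RZ+\sqrt t\,G+f,\qquad\text{where }
f=\frac{M-Z}{\sm_\alpha(u)}+(UZ-Y).$$

We apply Lemma \ref{lem:closure} with $\bx=(Z,Y,\eta)$. The covariance is
invertible since $u\ge t$, and uniform integrability follows from
(\ref{eq:growth}). The following expectations refer to the limiting law.
Multiplying $Z$ and $Y$ by a phase multiplies $f$ by the same phase, so $f$,
$f^2$, $fZ$, $fY$ and $f\eta$ have mean zero. The errors $Z-M$ and $Z-Y/U$ of the
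two conditional means are orthogonal to $Y$, and have variances $\sm_\alpha$ and
$1/U$. Their covariance is $\sm_\alpha$. Therefore
$$\ep f\bar Y=0,\qquad\ep f\bar Z=-1+1=0,\qquad
\ep|f|^2=\frac1{\sm_\alpha}-2U+U=r_\alpha(u).$$
So $Y'\in\cX$, and to find its limiting law we may take
$B=RZ+\sqrt t\,G+\sqrt{R-t}\,G'$, with $G'$ new.

In this Gaussian model, $B$ has covariance $RCR+R$. We have
$\Sigma_RRC=C-\Sigma_R$ and $\Sigma_R(RCR+R)=CR$. Writing $v=v_R$, it follows
that the symbols of $\ep[JBZ^*]$ and $\ep[JB(JB)^*]$ are
$$\frac{\lambda-v}v-\lambda R=\lambda u_R\qquad\text{and}\qquad
\frac{\lambda-v}{v^2}-\frac{2\lambda R}v+\lambda R^2+R=\lambda u_R^2+u_R .$$
Since $J$ is centred, $(JB)_p$ is asymptotically independent of $G_p$ and
$\eta_p$. Hence $Y'$ has strength $u_R+t$.

By induction, for each iterate $R$ of $\cF_{\alpha,t}$ from $0$, there is a vector
$Y$ of strength $u=u_R+t$. If $\alpha=1$, the corresponding estimator $M$ has
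$\ep\|Z-M\|^2/N\to\int\sm(u)$, which bounds the first term of (\ref{eq:dt}).

If $\alpha<1$, let $\pi_p(n\mid Y)$ be the single-mode conditional law of $K$. On
the event $p\notin S$, the value $Y_p$ depends only on the conditioning variables
in (\ref{eq:da}). By Gibbs' inequality and (\ref{eq:growth}),
$$(1-\alpha)\,\partial_\alpha\Phi_L(\alpha,t)\le
-\frac1N\sum_p\ep\big[I(p\notin S)\log\pi_p(K_p\mid Y_p)\big]
\to(1-\alpha)\int\sH(u).$$
Letting the number of iterations tend to infinity proves both assertions.
\end{proof}

\section{Lempel--Ziv parsing}\label{sec:lz}

\begin{proof}[Proof of Theorem \ref{thm:lz}]
Write $Q_\nu$ for the law of IID geometric variables with mean $\nu$. By
Proposition \ref{prop:cox}, the covariance matrix of $\bK$ has bounded norm.
Consecutive momenta in our list are at distance $O(1/L)$ in $\T^d$.

For the upper bound we adapt Ziv's inequality (see \cite{cover}). Divide $\T^d$
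into $m$ equal cubes, and let $\lambda_i$ be the value of $\lambda$ at the centre
of the $i$th. Let $Q$ be the product law which uses $Q_{\lambda_i}$ in that cube.
As $\log Q(\bK)$ is affine in $\bK$, Chebyshev's inequality shows that
$-\log Q(\bK)/N$ converges in probability to a constant. This constant tends to
$\hB$ as $m\to\infty$.

Only $O(N/L)$ words meet more than one cube. Let $c'$ be the number of complete
words which do not. Fix $\epsilon\in(0,1)$, and give a word $k$ of length $l$ in
the $i$th cube the weight $\epsilon(1-\epsilon)^{l-1}Q_{\lambda_i}(k)$. The words
are distinct, so their weights sum to at most $m$. By the arithmetic--geometric
mean inequality,
$$c'\log(c'\epsilon/m)\le-\log Q(\bK)-N\log(1-\epsilon).$$
Taking $m$ large and $\epsilon$ small gives
$c(\bK)\le(\hB+o(1))N/\log N$ in probability.

For the lower bound, let $E$ be any set of $O(\log N)$ momenta. By Proposition
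\ref{prop:symbol}, the restriction of $C$ to $E$ lies between
$(1-\epsilon_N)\lambda$ and $(1+\epsilon_N)\lambda$, where $\epsilon_N\to0$
uniformly in $E$. Comparing Gaussian densities in Proposition \ref{prop:cox}, we
obtain
\begin{equation}\label{eq:local}
\pr(\bK_E=k)\le N^{o(1)}\prod_{p\in E}Q_{\lambda(p)}(k_p)
\qquad\text{whenever }\sum_{p\in E}k_p=O(\log N).
\end{equation}
Consider the block starting at $p$, of length
$l_p=\lceil(1+\epsilon)\log N/g(\lambda(p))\rceil$. Call $p$ {\em good} if this
block fits in the string and has no disjoint copy there. By Chebyshev's
inequality, the mean digit of the block is $\lambda(p)+o(1)$ with probability
$1-o(1)$. Any word $k$ of length $l_p$ with such a mean satisfies
$$\sup_\nu Q_\nu(k)=\exp\big(-l_p\,g(\lambda(p)+o(1))\big)=N^{-1-\epsilon+o(1)} .$$
Apply (\ref{eq:local}) to the union of two disjoint blocks, use the continuity of
$\lambda$ on the second, and sum over its position. This shows that $p$ is good
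with probability $1-o(1)$, uniformly apart from the last $O(\log N)$ positions.

A parsed word without its last letter has occurred earlier. So a good $p$ lies
within distance $l_p$ of the end of its word. The sum of $1/l_p$ over the good
positions in any one word is therefore at most $1+o(1)$. Hence, in probability,
$$c(\bK)\ge(1-o(1))\sum_{p\text{ good}}\frac1{l_p}
=(1-o(1))\frac{N\hB}{(1+\epsilon)\log N}.$$
Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Adaptation to an interacting ensemble}\label{sec:int}

The optimal code in Theorem \ref{thm:main} may use the realisation of the
potential, which the parsing algorithm does not know. We now show that the
algorithm can fail even when there is no such hidden parameter.

Take $\tau=0$. In the notation of Remark \ref{rem:example}, let $c_x=c_1$ with
probability $\varrho\in(0,1)$, and $c_x=c_0<c_1$ otherwise. Let $\bar\rho$ be the
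average of $\rho$ over the potential. This is the Gibbs ensemble of the
translation-invariant Hamiltonian $\sum_x\mathcal U(n_x)$, where $n_x$ is the
number of particles at site $x$, and
$$e^{-\beta\,\mathcal U(n)}=(1-\varrho)Q_{c_0}(n)+\varrho\,Q_{c_1}(n).$$
The interaction $\mathcal U$ is attractive, but grows linearly at infinity and so
is stable. Here
$$\lambda=(1-\varrho)c_0+\varrho c_1,\qquad
\kappa=\frac{\varrho(1-\varrho)(c_1-c_0)^2}{\lambda(1+\lambda)}.$$

\begin{corollary}
Let $\bK$ be measured in the state $\bar\rho$. Then
$c(\bK)\log N/N\to g(\lambda)$ in probability. If $\lambda\le\sqrt2-1$ and
$\kappa\le1$, then also $H(\bK)/N\to g(\lambda)$. However, for fixed $c_0$ and
$\varrho$,
$$\limsup_{c_1\to\infty}\ \limsup_{L\to\infty}\frac{H(\bK)}{Ng(\lambda)}
\le\frac12+\varrho .$$
So if $\varrho<1/2$ and $c_1$ is large, the Lempel--Ziv code is not optimal.
\end{corollary}
\begin{proof}
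The first assertion follows by averaging Theorem \ref{thm:lz}. The second follows
from Theorem \ref{thm:main}, since entropy is concave and subadditive.

For the third, recall that $\bar\rho$ is the mixture of the coherent states with
amplitudes $Z$, where $Z$ is now also averaged over the potential. By Holevo's
bound, $I(Z;\bK)$ is at most the von Neumann entropy of $\bar\rho$, so
$$I(Z;\bK)\le N\big(\log2+(1-\varrho)g(c_0)+\varrho g(c_1)\big).$$
An integer-valued variable with variance $\nu$ has entropy at most
$\frac12\log(2\pi e(\nu+1/12))$ (see \cite{cover}). By Jensen's inequality,
$H(\bK\mid Z)\le\frac N2\log(2\pi e(\lambda+1/12))$. Adding these bounds gives
$H(\bK)/N\le(\frac12+\varrho)\log c_1+O(1)$, whereas
$g(\lambda)=\log c_1+O(1)$.
\end{proof}

\end{document}
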